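# A Short Proof of the Spectral Formula for Generalization Error through a Sliding Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Kailkhura, Thiagarajan, Li and Bremer expressed the generalization error under an isotropic homogeneous sampling pattern as a radial integral of two power spectra, those of the pattern and of the loss. This paper gives a short, complete proof of their formula. We apply Plancherel's identity to the samples in a window, and use homogeneity to slide the window instead of the loss. The proof needs no double frequency integral, covariance measure, representation theory or Bochner-type theorem, and it covers every integrable loss. It treats both Euclidean space, where the formula holds as displayed, and the torus, where the integral must be read as a sum.

## 1 Introduction

The placement of the training samples determines how closely the empirical risk of a hypothesis follows its population risk. Kailkhura et al. [1] quantified this dependence in the spectral domain. Their main result, Theorem 2 of [1], states that an isotropic homogeneous pattern $S$ and a loss $l$ satisfy

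$$
\operatorname{gen}(h)=\frac{\mu(\mathcal S^{d-1})}{N}\int_0^\infty \rho^{d-1}\,\mathbb E(\hat{\mathcal P}_S(\rho))\,\hat{\mathcal P}_l(\rho)\,d\rho. \tag{1}
$$

Here $\hat{\mathcal P}_S$ and $\hat{\mathcal P}_l$ are radial mean power spectra, and $\mu(\mathcal S^{d-1})$ is the area of the unit sphere. Their bounds for random, blue noise and Poisson disk sampling all start from (1).

The derivation in [1] comes from the variance analysis of Monte Carlo integration [2, 3, 4]. It expands the variance over pairs of frequencies, averages over translations, and keeps the diagonal. On the torus the frequencies are discrete, and the resulting sum also follows from Parseval's identity for a random shift, as in [5, 6]. For continuous frequencies, which (1) requires, the diagonal has measure zero and the derivation is only formal. The representation-theoretic proof in [7] likewise assumes a compact group, and its authors describe the Euclidean case as formal.

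Rigorous Euclidean versions belong to the theory of the Bartlett spectrum [8, Section 8.2], surveyed in [9]. There one constructs a reduced covariance measure and obtains its Fourier transform from a theorem of Bochner–Schwartz type. One then extends the variance identity to discontinuous functions, as in [10, Lemma 2.1]. To reach (1), one must also identify this abstract spectrum with the limit of the expected periodograms. A direct calculation is available when the pair correlation function $G$ exists and $G-1$ is integrable (see [11, Section 3.1.1] for the periodogram limit), but that hypothesis already fails for step blue noise.

**Contributions and Scope**: We prove (1) directly from the periodogram. A three-line calculation replaces the covariance measure, the Bochner–Schwartz theorem and the identification step. The inequalities of Jensen and Fatou then give the result for all integrable losses. The simplification concerns the continuous-frequency formula (1). On the torus our calculation reduces to the classical Parseval argument, and we claim no improvement on that argument.

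The variance identity itself is classical, and so are the tools. The window overlap is familiar from the Wiener–Khinchin theorem and appears in [11]. Convolving a point set with a test function is the idea of Dworkin's argument in diffraction theory [12, 13]. Our contribution is an arrangement of these ideas that needs no spectral representation theorem.

## 2 Preliminaries - Sampling Patterns and Their Spectra

The sampling domain $\mathbb D$ is $\mathbb R^d$ or the unit torus $\mathbb T^d$. Accordingly, $d\omega$ is Lebesgue measure on $\mathbb R^d$ or counting measure on $\mathbb Z^d$. For an integrable function $f$, write

$$
\mathcal F_f(\omega)=\int_{\mathbb D} f(x)e^{-2\pi i\omega\cdot x}\,dx,\qquad \mathcal P_f=|\mathcal F_f|^2 .
$$

Plancherel's identity states that $\int|f|^2dx=\int\mathcal P_f\,d\omega$ for $f\in L^1\cap L^2$.

**Homogeneous Patterns**: A sampling pattern is a random, locally finite sum $S=\sum_j\delta_{x_j}$. It is *homogeneous* if its law is invariant under translations. On $\mathbb T^d$ it has $N$ points. On $\mathbb R^d$, the number of points in $Q=[0,1)^d$ has mean $N>0$ and finite variance. In both cases the mean measure of $S$ is translation invariant, so it equals $N\,dx$. We work with the centered pattern

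$$
\Delta=\frac1N S-dx,\qquad \Delta(f)=\frac1N\sum_j f(x_j)-\int f\,dx .
$$

**Power Spectrum**: The periodogram of $S$ in a window $W$ of volume $|W|$ is

$$
\mathcal P_S^W(\omega)=\frac{N}{|W|}\left|\int_W e^{-2\pi i\omega\cdot x}\,\Delta(dx)\right|^2 . \tag{2}
$$

On the torus we always take $W=\mathbb T^d$. Then (2) vanishes at $\omega=0$ and equals $\frac1N|\sum_j e^{-2\pi i\omega\cdot x_j}|^2$ elsewhere. This is the spectrum of [1] with the DC peak removed, as it is there. On $\mathbb R^d$ we take $W=[0,L]^d$ and let $L\to\infty$. The *expected power spectrum* is the locally finite measure $\sigma$ such that

$$
\int u\;\mathbb E(\mathcal P_S^W)\,d\omega\longrightarrow\int u\,d\sigma
\quad\text{for every continuous, compactly supported }u. \tag{3}
$$

No limit is needed on the torus. When $\sigma$ has a density, we denote it by $\mathbb E(\mathcal P_S(\omega))$. As in [1], the pattern is *isotropic* if this density depends only on $\rho=|\omega|$, and we then write it as $\mathbb E(\hat{\mathcal P}_S(\rho))$.

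The next lemma shows that (3) imposes no restriction and gives the spectrum used in [1]. It is not needed in the proof of (1).

**Lemma 1.** *Every homogeneous pattern on $\mathbb R^d$ has an expected power spectrum. If the pattern has a pair correlation function $G$ with $G-1\in L^1+L^2$, then $\mathbb E(\mathcal P_S)=1+N\mathcal F_{G-1}$.*

*Proof.* See Appendix A. ∎

**Fejér Filter**: Let $\Lambda(t)=\prod_{i=1}^d\max(1-|t_i|,0)$. The Fejér kernel on $\mathbb R^d$ is

$$
\varphi_n(x)=\prod_{i=1}^d n\left(\frac{\sin \pi n x_i}{\pi n x_i}\right)^2,
$$

and on $\mathbb T^d$ it is the periodization of this function. We use its textbook properties: it is a bounded probability density, $\mathcal F_{\varphi_n}(\omega)=\Lambda(\omega/n)$, and $f*\varphi_n\to f$ in $L^1$ for every $f\in L^1$.

## 3 Generalization Error as an Integration Error

As in the derivation in [1], the hypothesis $h$ is held fixed and the loss is a function of the input, $l(x)=l(h(x),y(x))$. We assume only that $l$ is real, Borel measurable and integrable. On $\mathbb R^d$ this includes a loss on the unit cube extended by zero. The population and empirical risks are $R_P(h)=\int l\,dx$ and $R_S(h)=\frac1N\sum_j l(x_j)$, so

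$$
\operatorname{gen}(h)=\mathbb E\big[(R_P(h)-R_S(h))^2\big]=\mathbb E\big[\Delta(l)^2\big]\in[0,\infty].
$$

**Two Moment Bounds**: Put $Z(f)=\frac1N\sum_j|f(x_j)|+\int|f|\,dx$. Since $S$ has mean measure $N\,dx$,

$$
\mathbb E|\Delta(f)|\le \mathbb E Z(f)=2\|f\|_1 . \tag{4}
$$

Let $\|\cdot\|$ be the root mean square of a random variable. Minkowski's inequality and homogeneity give

$$
\|Z(l*\varphi_n)\|\le\|l\|_1\,\|Z(\varphi_n)\|,\qquad
\|Z(\varphi_n)\|\le\|Z(\mathbf 1_Q)\|\sum_{C}\sup_C|\varphi_n|<\infty, \tag{5}
$$

where $C$ runs over the unit cubes that tile $\mathbb D$.

## 4 From the Periodogram to the Generalization Error

We first derive the formula for a low-pass filtered loss, and then remove the filter.

### 4.1 Sliding the Window

Fix $n$ and let $f=l*\varphi_n$. This function is bounded and integrable, and $\mathcal P_f(\omega)=\Lambda(\omega/n)^2\,\mathcal P_l(\omega)$ is continuous with compact support.

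For each realization, $\Delta$ is a finite signed measure on $W$. Hence $\tau\mapsto\int_W f(x-\tau)\,\Delta(dx)$ lies in $L^1\cap L^2$, and its Fourier transform is $\overline{\mathcal F_f(\omega)}\int_We^{-2\pi i\omega\cdot x}\Delta(dx)$. Therefore

$$
\begin{aligned}
\frac1N\int\mathbb E(\mathcal P_S^W)\,\mathcal P_f\,d\omega
&=\frac1{|W|}\int_{\mathbb D}\mathbb E\Big[\Big(\int_W f(x-\tau)\,\Delta(dx)\Big)^2\Big]d\tau\\
&=\frac1{|W|}\int_{\mathbb D}\mathbb E\Big[\Big(\int_{W-\tau} f(x)\,\Delta(dx)\Big)^2\Big]d\tau\\
&=\mathbb E\iint\frac{|(W-x)\cap(W-x')|}{|W|}\,f(x)f(x')\,\Delta(dx)\,\Delta(dx').
\end{aligned} \tag{6}
$$

The first line is Plancherel's identity, averaged over $S$. The second is homogeneity, applied for each fixed $\tau$. The third expands the square and integrates over $\tau$. Fubini's theorem applies because the absolute integral is at most $\mathbb E[Z(f)^2]$, which is finite by (5).

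The overlap fraction in (6) equals $1$ on the torus. On $\mathbb R^d$ it equals $\Lambda((x-x')/L)$, which increases to $1$ as $L\to\infty$. We apply (3) on the left, and dominated convergence with the same bound on the right, to obtain

$$
\frac1N\int\Lambda(\omega/n)^2\,\mathcal P_l(\omega)\,\sigma(d\omega)=\mathbb E\big[\Delta(l*\varphi_n)^2\big]. \tag{7}
$$

### 4.2 Removing the Filter

Letting $n$ grow gives the formula without isotropy, which contains Lemma 1 of [1].

**Lemma 2.** *For a homogeneous pattern with expected power spectrum $\sigma$ and any integrable loss,*

$$
\operatorname{gen}(h)=\frac1N\int\mathcal P_l\,d\sigma \tag{8}
$$

*as an identity in $[0,\infty]$.*

*Proof.* By monotone convergence, the left side of (7) increases to the right side of (8). It remains to show that $\sup_n\mathbb E[\Delta(l*\varphi_n)^2]=\mathbb E[\Delta(l)^2]$.

By (4) and Fubini's theorem, $\Delta(l*\varphi_n)=\int\varphi_n(t)\,\Delta(l(\cdot-t))\,dt$ almost surely. This is an average of random variables that each have the law of $\Delta(l)$, so Jensen's inequality gives "$\le$".

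By (4) again, $\mathbb E|\Delta(l*\varphi_n)-\Delta(l)|\le2\|l*\varphi_n-l\|_1\to0$. A subsequence therefore converges almost surely, and Fatou's lemma gives "$\ge$". ∎

For isotropic patterns, we group the frequencies by length. Let $\hat{\mathcal P}_l(\rho)$ be the mean of $\mathcal P_l$ over the frequencies of length $\rho$.

**Theorem 1** (Theorem 2 of [1]). *Let $S$ be an isotropic homogeneous pattern and let $l$ be integrable. On $\mathbb R^d$,*

$$
\operatorname{gen}(h)=\frac{\mu(\mathcal S^{d-1})}{N}\int_0^\infty \rho^{d-1}\,\mathbb E(\hat{\mathcal P}_S(\rho))\,\hat{\mathcal P}_l(\rho)\,d\rho,
\qquad \mu(\mathcal S^{d-1})=\frac{2\pi^{d/2}}{\Gamma(d/2)} .
$$

*On $\mathbb T^d$, the area of the sphere of radius $\rho$ is replaced by the number $r_d(\rho)$ of integer vectors on it:*

$$
\operatorname{gen}(h)=\frac1N\sum_{\rho>0:\;r_d(\rho)>0} r_d(\rho)\,\mathbb E(\hat{\mathcal P}_S(\rho))\,\hat{\mathcal P}_l(\rho).
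$$

*Proof.* Substitute $\sigma(d\omega)=\mathbb E(\hat{\mathcal P}_S(|\omega|))\,d\omega$ in (8). The integrand is non-negative, so we may integrate, or sum, over each sphere $|\omega|=\rho$ first. ∎

The best-case and worst-case bounds in Lemmas 2 and 3 of [1] follow on $\mathbb R^d$ by inserting the assumed upper bounds on $\hat{\mathcal P}_l$.

## 5 Some Remarks on the Toroidal Domain

The authors of [1] place $N$ points on the torus but integrate over a continuous radius. Theorem 1 proves both consistent readings of their statement. The two must be kept apart, as the next lemma shows.

**Lemma 3.** *For $N\ge2$ independent uniform points in $[0,1]$, with the spectra evaluated at real frequencies, formula (1) is false. It remains false after centering the loss, the pattern, or both.*

*Proof.* See Appendix B. ∎

The toroidal case also shows that Plancherel's identity is a natural input. For a single uniform point, $\mathcal P_S(\omega)=1$ at every $\omega\ne0$, and (8) reads $\operatorname{var}(l(x_1))=\sum_{\omega\ne0}\mathcal P_l(\omega)$. This is Parseval's identity, so any proof of the theorem must either use that identity or prove it again.

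## 6 Conclusions

We derived the spectral formula for generalization error from one application of Plancherel's identity, one translation of the pattern, and two elementary limits. The argument uses no pair correlation function, ergodicity or smoothness of the loss, and in the form (8) it allows singular spectra. Like the derivation in [1], it concerns a fixed hypothesis. If $h$ is fitted to the same samples, the loss depends on $S$ and the second line of (6) can fail, so that setting needs a separate analysis.

## Appendix

### A Proof of Lemma 1

Write $\sigma_L=\mathbb E(\mathcal P_S^W)\,d\omega$ for $W=[0,L]^d$. These measures are non-negative, locally finite and even.

Let $v\in C_c^\infty$ be real and even. Then $v=\mathcal F_f$ for a real Schwartz function $f$. The second bound in (5) holds with $f$ in place of $\varphi_n$, so (6) applies to $f$ and shows that $\int v^2\,d\sigma_L$ has a finite limit.

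Given a real even $u\in C_c^\infty$, choose such a $v$ equal to $1$ on the support of $u$. Since $4u=(u+v)^2-(u-v)^2$, the integrals $\int u\,d\sigma_L$ converge. Odd functions integrate to zero, so convergence holds for every $u\in C_c^\infty$. In particular, $\limsup_L\sigma_L(K)<\infty$ for each compact $K$, and uniform approximation extends the convergence to all $u\in C_c$. The limit is a positive linear functional on $C_c$. By the Riesz representation theorem, it is integration against a locally finite measure $\sigma$.

For the second claim, the pair correlation function is defined by

$$
\mathbb E\sum_{j\ne k}F(x_j,x_k)=N^2\iint F(x,x')\,G(x-x')\,dx\,dx'
$$

for bounded, compactly supported $F$. Expanding (2) and separating the terms $j=k$ gives

$$
\mathbb E(\mathcal P_S^W(\omega))=1+N\int\Lambda(t/L)\,(G(t)-1)\,e^{-2\pi i\omega\cdot t}\,dt,
$$

as in [11, Section 3.1.1]. As $L\to\infty$, the contribution of the $L^1$ part of $G-1$ converges uniformly. That of the $L^2$ part converges in $L^2$, by Plancherel's identity. Thus (3) holds with density $1+N\mathcal F_{G-1}$. ∎

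This covers the three families in [1] whenever they are realizable. For Poisson sampling, $G-1=0$. For the step Poisson disk profile, $G-1$ is bounded with compact support. For step blue noise, $G-1\in L^2$.

### B Proof of Lemma 3

Put $s(\omega)=\sin(\pi\omega)/(\pi\omega)$, so that $|\mathbb E\,e^{-2\pi i\omega x_j}|^2=s(\omega)^2$. By independence, the expected periodogram on $[0,1]$ is $1+(N-1)s^2$ without centering and $1-s^2$ with centering. Both are even, hence radial. If $p$ denotes either one, the right side of (1) is $\frac1N\int_{\mathbb R}p\,\mathcal P_l\,d\omega$.

For $l=1$ on $[0,1]$ we have $\operatorname{gen}(h)=0$. However, $\mathcal P_l=s^2$, so the integral is positive for both choices of $p$.

For a non-zero $l\in L^2[0,1]$ with mean zero, independence and Plancherel's identity give

$$
\operatorname{gen}(h)=\frac1N\int_0^1l^2\,dx=\frac1N\int_{\mathbb R}\mathcal P_l\,d\omega .
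$$

Since $s^2>0$ almost everywhere, the first choice of $p$ gives a strictly larger value and the second a strictly smaller one. ∎
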